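# A Norm-Independent Bound on the Condition Number of Minimum Norm Problems with Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

An arbitrary norm on $R^n$ is minimized subject to $Ax=b$, where $A$ is a standard Gaussian $m\times n$ matrix, $m\le n$, and $b\ne0$ is fixed. Conditioning is measured by the Euclidean sensitivity of the minimizers to changes of $b$. We prove that the condition number exceeds $t\sqrt m$ with probability at most $C/t$, where $C$ is an absolute constant. Thus the sharp tail estimate for square Gaussian linear systems holds, up to a constant, for every norm and every $n$. With probability at least $1-C/\sqrt t$, the same factor $t\sqrt m$ controls all perturbations of $b$ at once, whatever their size. Neither symmetry nor homogeneity of the objective can be dropped. For general convex programs with $C^2$ data, a weighted mean square bound is obtained when both the objective and the constraints receive Gaussian affine perturbations.

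*Keywords:* Convex programming, condition number, minimum norm problem, Gaussian matrix, upper Lipschitz continuity

*2020 Mathematics Subject Classification:* 90C31, 90C25, 60B20, 52A22

## 1. Introduction

Let $f$ be a norm on $R^n$ and let $Q(b)$ be the convex program

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$

where $A$ has $m\le n$ rows. According to the choice of $f$, this is a quadratic program, a linear program such as basis pursuit, a semidefinite program such as nuclear norm minimization, or a problem with no algebraic description. The purpose of this paper is to show that, for Gaussian $A$, none of these problems is more sensitive to $b$ than a square Gaussian linear system, up to an absolute constant.

Zolezzi [17] defines the condition number of a convex program through the Hausdorff distance between solution sets, under a prescribed class of canonical perturbations. In [16] and [17] it is compared with the reciprocal of a distance to ill-conditioning. A main use of such comparisons is to estimate the probability that a problem is badly conditioned, see [6] and [4]. Here we estimate this probability directly, for the minimizers of (1) under right-hand side perturbations. We work with upper Lipschitz constants, a possibility raised at the end of [17, Section 2].

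If $m=n$ the objective plays no role and the condition number is $\|A^{-1}\|$. Its order is $\sqrt m$, see [7] and [11]. If $m<n$ the objective selects a solution in a way that depends on $A$. A linear program, for example, selects one of many bases, and some of these are nearly singular. For a general norm there are no bases, and the minimizers can be discontinuous in $b$ (Example 3.2).

Probabilistic bounds on related condition measures are known for linear programs ([12], [15]) and matrix games ([2]). They use the polyhedral structure and depend on both dimensions. The bound of [1] holds for every regular cone, but it concerns feasibility and depends on $n$. Stability under Gaussian measurements is proved in [14] for the $\ell_1$ norm, up to a sparse approximation error. It is proved in [5] for general norms at signals which can be recovered exactly, under a condition on their descent cones. We know of no earlier bound on the sensitivity of the minimizers of (1) which is uniform over all norms.

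We obtain three such bounds, for Gaussian $A$ and fixed $b\neq0$. A single prescribed perturbation of $b$ is amplified by a factor of order one, independently of $f$, $n$ and $m$. The worst infinitesimal perturbation is amplified by at most order $\sqrt m$, with the optimal tail. The worst perturbation of any size is also amplified by at most order $\sqrt m$, with a weaker tail.

The proofs have two steps. For two constraints, we bound the Dirichlet integral of the solution mapping by Gaussian integration by parts. We then pass from random planes to all perturbations by convexity, combining the growth of $f$ on the feasible set with the smoothness of the optimal value. In the product of these two quantities the scale of the norm cancels.

Section 2 fixes the notation. Section 3 gives examples on sharpness and on the role of the assumptions. Section 4 states the results, including a weighted estimate for general convex programs. Section 5 contains the proofs.

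## 2. Notations, problem statement and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes positive absolute constants, which may change from line to line. Unless otherwise stated we assume the following.

(A1) $f$ is a norm on $R^n$.

(A2) $A$ is an $m\times n$ matrix, $1\le m\le n$, with independent $N(0,1)$ entries.

The rows of $A$ are $a_1^T,\dots,a_m^T$, and almost surely (a.s.) they are linearly independent. Let $K$ be the unit ball of $f$ and let

$$h(p)=\max\{p^Tx:x\in K\}$$

be the dual norm. Denote by $M(b)$ the nonempty compact set of minimizers of $Q(b)$, and by $v(b)$ the optimal value. The function $v$ is a norm on $R^m$. If $M(b)$ is a singleton, its element is written $x(b)$. For each fixed $b$ this happens a.s. (Lemma 5.1).

With hausd denoting the Hausdorff distance, the *condition number* and the *global condition number* of $Q(b)$ are

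$$\operatorname{cond}Q(b)=\limsup_{b'\to b}\frac{\operatorname{hausd}[M(b'),M(b)]}{|b'-b|}, \tag{2}$$

$$\operatorname{Cond}Q(b)=\sup_{b'\ne b}\frac{\operatorname{hausd}[M(b'),M(b)]}{|b'-b|}. \tag{3}$$

Definition (4) of [17] uses the $\ell_1$ norm, includes the multipliers, and lets two parameters $b',b''$ tend to $b$. We must omit the multipliers, since they are rescaled when $f$ is. The two-parameter version of (2) will be called the *Lipschitz modulus* of $M$ at $b$.

Showing the dependence on $A$, for orthogonal $O$ and real $\lambda$ we have

$$M_{OA}(Ob)=M_A(b),\qquad M_A(\lambda b)=\lambda M_A(b). \tag{4}$$

Since $OA$ and $A$ have the same law, the laws of (2) and (3) do not depend on $b\ne0$. Finally we put $\omega=\omega(\theta)=(\cos\theta,\sin\theta)^T$ and $\omega'=d\omega/d\theta$.

## 3. Examples

**Example 3.1.** Let $m=n$. Then $x(b)=A^{-1}b$, and (2) and (3) both equal $\|A^{-1}\|$. For a fixed unit vector $e$, the variable $|A^{-1}e|$ has the law of $1/|\gamma|$ with $\gamma\sim N(0,1)$. By [7],

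$$\lim_{m\to\infty}P\big(\|A^{-1}\|>t\sqrt m\big)=1-\exp\Big(-\frac1t-\frac1{2t^2}\Big).$$

For $n>m$ the square case is recovered as $k\to\infty$ from the norms given by $f(x)^2=\sum_{j\le m}x_j^2+k\sum_{j>m}x_j^2$.

**Example 3.2.** A particular matrix can give an infinite condition number. Minimize $\sqrt{x_1^2+x_2^2}+|x_3|$ subject to $x_1+x_3=b_1$ and $x_2=b_2$. Then $M(1,0)$ is the segment joining $(1,0,0)$ to $(0,0,1)$, while $M(1,\varepsilon)=\{(1,\varepsilon,0)\}$ for $\varepsilon\ne0$.

**Example 3.3.** Symmetry of $f$ cannot be dropped. Let $n=2$, $m=1$, $k>0$, and

$$z(\theta)=e^{k\theta}(\omega+k\omega'),\qquad 0\le\theta\le\pi/2 .$$

Let $f$ be the gauge of the convex hull of this arc and the disc $|x|\le1/2$. Since $z'=(1+k^2)e^{k\theta}\omega'$, the point $z(\theta)$ is the only maximizer of $\omega(\theta)^Tx$ on this hull. Hence if $A^T=|A|\,\omega(\theta)$ lies in the first quadrant, then $x(b)=b(\omega+k\omega')/|A|$ for $b>0$. So $\operatorname{cond}Q(1)\ge k/|A|$ on an event of probability $1/4$, and $k$ is arbitrary.

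**Example 3.4.** Homogeneity of $f$ cannot be dropped. Let $n=2$, $m=1$, let $k$ be a positive integer, and put

$$H(\theta,l)=e^l\Big(1+\frac{\sin\Theta}{4k^2}\Big),\qquad \Theta=2k\theta+k^2l,\quad l\in R .$$

Differentiation gives

$$H+H_{\theta\theta}>0,\qquad \tfrac12e^l\le H_l\le\tfrac32e^l,\qquad H_{ll}\le4k^2H_l,\qquad |H_{\theta l}|\ge\tfrac12e^l(k|\sin\Theta|-1).$$

Thus the functions $H(\cdot,l)$ are the support functions of a strictly increasing family of symmetric convex bodies $K_l$. Moreover $H$ is concave in the variable $e^{4k^2l}$. So the function $f$ with $f(0)=0$ and $f=e^{4k^2l}$ on $\partial K_l$ is finite, even and convex.

If $A^T=|A|\,\omega(\theta)$ and $b>0$, then $x(b)=H\omega+H_\theta\omega'$, where $l$ solves $H(\theta,l)=b/|A|$. Therefore

$$\operatorname{cond}Q(1)\ge\frac{|H_{\theta l}|}{|A|H_l}\ge\frac{k|\sin\Theta|-1}{3|A|}.$$

At $b=1$ we have $2k\theta=\Theta+k^2\log|A|+k^2\log(1+\sin\Theta/(4k^2))$. The derivative of the right-hand side in $\Theta$ lies in $[2/3,4/3]$. Hence, given $|A|$, the density of $\Theta$ modulo $2\pi$ is at most $2/(3\pi)$. It follows that $\operatorname{cond}Q(1)\to\infty$ in probability as $k\to\infty$.

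## 4. Main results

We begin with one prescribed perturbation. No dimension enters the estimate.

**Theorem 4.1.** *Assume* (A1) *and* (A2). *For all fixed $b\ne b'$ in $R^m$ and all $t>0$,*

$$P\big(|x(b')-x(b)|>t\,|b'-b|\big)\le\frac Ct. \tag{5}$$

The next result allows perturbations which depend on $A$ and have any size. It also allows inexact solutions.

**Theorem 4.2.** *Assume* (A1) *and* (A2), *and fix $b\ne0$ and $t\ge1$. With probability at least $1-C/\sqrt t$, every $x\in R^n$ satisfies*

$$|x-x(b)|\le t\sqrt m\,|Ax-b|+\sqrt t\,|b|\,\big(\sqrt\delta+\delta\big),\qquad\text{where}\quad \delta=\frac{f(x)-v(Ax)}{v(b)}. \tag{6}$$

*In particular*

$$P\big(\operatorname{Cond}Q(b)>t\sqrt m\big)\le\frac C{\sqrt t},\qquad E\log\operatorname{Cond}Q(b)\le\tfrac12\log m+C. \tag{7}$$

For the condition number (2) we obtain the tail of the square case.

**Theorem 4.3.** *Assume* (A1) *and* (A2), *and fix $b\ne0$. Almost surely there is an $n\times m$ matrix $X$ such that*

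$$\max_{x\in M(b')}|x-x(b)-X(b'-b)|=o(|b'-b|)\quad\text{as } b'\to b,$$

*so that $\operatorname{cond}Q(b)=\|X\|$. For all $t>0$,*

$$P\big(\operatorname{cond}Q(b)>t\sqrt m\big)\le\frac Ct. \tag{8}$$

*If $f$ is semialgebraic, then $\operatorname{cond}Q(b)$ is a.s. equal to the Lipschitz modulus of $M$ at $b$.*

**Remark 4.4.** By Example 3.1, the estimates (5) and (8) are optimal up to the value of $C$, and the order $\sqrt m$ in Theorem 4.2 is optimal. We do not know whether $C/\sqrt t$ can be replaced by $C/t$ in (7).

The class of norms is invariant under linear changes of variables. Hence the three theorems also hold for independent rows with law $N(0,\Sigma)$, $\Sigma$ positive definite, if $R^n$ is measured by $(x^T\Sigma x)^{1/2}$.

Examples 3.3 and 3.4 exclude such bounds for arbitrary convex objectives. A weighted bound does hold for programs of the form considered in [17], provided the objective and the right-hand side are perturbed too. Consider

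$$\text{minimize } f(x)-c^Tx\quad\text{subject to}\quad g(x)+Gx\le b, \tag{9}$$

where $g=(g_1,\dots,g_q)^T$, and define its condition number by (2). Assumptions (A1) and (A2) are not made here.

**Theorem 4.5.** *Let $f,g_1,\dots,g_q$ be convex and of class $C^2$ on $R^n$. Let the entries of $c,G,b$ be independent $N(0,\sigma^2)$ variables, and let $\mathcal S$ be the event that* (9) *has a Kuhn–Tucker pair $(x,u)$. Then a.s. on $\mathcal S$ this pair is unique, the minimizer is a $C^1$ function of the right-hand side near $b$, and*

$$E\left[\mathbf 1_{\mathcal S}\,\frac{(\operatorname{cond}Q(b))^2}{1+|x|^2+\max_iu_i^2}\right]\le\frac{\min\{n,q\}}{\sigma^2}. \tag{10}$$

## 5. Auxiliary results and proofs

For a finite positive measure $\mu$ on the circle, let $\mu^*(\theta)$ be the supremum of $\mu(I)/|I|$ over the closed arcs $I$ containing $\theta$. We use the Hardy–Littlewood inequalities [13, Chapter I]: the set $\{\mu^*>t\}$ has length at most $C/t$ times the mass of $\mu$, and $\int(\mu^*)^2\le C\int\varphi^2$ if $\mu$ has density $\varphi$.

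**Lemma 5.1.** *Let $b=e_1$ be the first coordinate vector, and let $h_1$ be the support function of*

$$K_1=\{x\in K:a_2^Tx=\dots=a_m^Tx=0\}.$$

*Then a.s.*

$$v(b)=\frac1{h_1(a_1)},\qquad M(b)=\Big\{\frac{\nabla h_1(a_1)}{h_1(a_1)}\Big\}. \tag{11}$$

*Consequently $M(b)$ is a.s. a singleton for each fixed $b$.*

**Proof of Lemma 5.1.** Since $m\le n$, the seminorm $h_1$ is nonzero. It is independent of $a_1$, so a.s. it is positive and differentiable at $a_1$. A feasible $x$ satisfies $1=a_1^Tx\le f(x)h_1(a_1)$. Equality holds exactly when $x/f(x)$ maximizes $a_1^Ty$ on $K_1$, that is, when it equals $\nabla h_1(a_1)$. This gives (11). The last claim follows from (4) and $M(0)=\{0\}$. ∎

The next lemma is a quantitative form of Alexandrov's theorem for seminorms; compare [9, Section 9]. Its proof uses the rotation of a Gaussian pair, as in the argument of Maurey and Pisier [10].

**Lemma 5.2.** *Let $N$ be a nonzero seminorm on a Euclidean space, and let $\gamma,\zeta$ be independent standard Gaussian vectors in it. For $\varepsilon>0$,*

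$$P\big(N(\gamma)<\varepsilon N(\zeta)\big)\le\varepsilon,\qquad P\big(N(\gamma)<\varepsilon\,EN(\gamma)\big)\le22\varepsilon. \tag{12}$$

*For $t\ge1$, with probability at least $1-C/t$,*

$$N(\gamma+s\zeta)\le N(\gamma)+s\nabla N(\gamma)^T\zeta+N(\gamma)\min\{t^2s^2,2t|s|\}\quad\text{for all } s\in R. \tag{13}$$

**Proof of Lemma 5.2.** For each $\theta$ the pair

$$\gamma_\theta=\gamma\cos\theta+\zeta\sin\theta,\qquad \zeta_\theta=-\gamma\sin\theta+\zeta\cos\theta$$

has the law of $(\gamma,\zeta)$. We may therefore fix $(\gamma,\zeta)$ and estimate the proportion of bad angles $\theta$.

Put $\nu(\theta)=N(\gamma_\theta)$ and normalize so that $\max\nu=\nu(\theta_0)=1$. The corresponding seminorm on $R^2$ is 1-Lipschitz, so its only subgradient at $\omega(\theta_0)$ is $\omega(\theta_0)$. Hence $\nu(\theta)\ge|\cos(\theta-\theta_0)|$, and $\nu<\varepsilon$ on a proportion at most $\varepsilon$ of the circle. Since $N(\zeta_\theta)\le1$, the first inequality in (12) follows.

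By convexity $\mu=\nu''+\nu$ is a positive measure, and its mass is $\int\nu\le2\pi$. Let $N$ be differentiable at $\gamma_\theta$, which is true a.s. for almost every $\theta$. Write $s=\tan\alpha$ with $|\alpha|<\pi/2$, and let $I$ be the arc between $\theta$ and $\theta+\alpha$. Then

$$N(\gamma_\theta+s\zeta_\theta)-\nu(\theta)-s\nu'(\theta)=\frac1{\cos\alpha}\int_I|\sin(\theta+\alpha-\tau)|\,d\mu(\tau)\le|s|\,\mu(I)\le s^2\mu^*(\theta).$$

The left-hand side is also at most $2|s|$. So (13) holds for $(\gamma_\theta,\zeta_\theta)$ whenever $\mu^*(\theta)\le t$ and $\nu(\theta)\ge1/t$. This excludes a proportion at most $C/t$ of the angles.

Finally return to the original $N$, with Lipschitz constant $L$, and put $w=EN(\gamma)$. Since $N$ dominates the absolute value of a linear form of norm $L$, we have $w\ge L\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $EN(\gamma)^2\le(1+\pi/2)w^2$. By the Paley–Zygmund inequality, $P(N(\zeta)\ge w/2)\ge1/11$. By independence,

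$$\tfrac1{11}P\big(N(\gamma)<\varepsilon w\big)\le P\big(N(\gamma)<2\varepsilon N(\zeta)\big)\le2\varepsilon .\qquad ∎$$

Call $f$ *regular* if $h$ is of class $C^2$ away from the origin and $\nabla^2h(p)$ is positive definite on $p^\perp$ for $p\ne0$. The following estimate is the core of the paper.

**Lemma 5.3.** *Let $m=2$ and let $f$ be regular. Then a.s. $x(\cdot)$ is of class $C^1$ on $R^2\setminus\{0\}$, and*

$$\mathcal E=\int_0^{2\pi}\|Dx(\omega(\psi))\|_F^2\,d\psi$$

*satisfies $P(\mathcal E>t^2)\le C/t$ for all $t>0$.*

**Proof of Lemma 5.3.** It suffices to show that $P(\mathcal E>Ct^2)\le C/t$ for $t\ge1$.

*Step 1: a pointwise inequality.* For each angle $\theta$ put

$$p=A^T\omega,\quad r=A^T\omega',\quad z=\nabla h(p),\quad B=\nabla^2h(p),\quad\beta=Az,$$

and write $h$ for $h(p)$. For fixed $\theta$, the vectors $p$ and $r$ are independent and standard Gaussian. By homogeneity $Bp=0$ and $\omega^T\beta=h$. Hence

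$$z'=Br,\qquad\beta'=s\,\omega',\qquad s=r^TBr>0 .$$

The point $\beta$ is the point of $AK$ with outer normal $\omega$. It runs once around the boundary of $AK$, and its polar angle $\psi$ satisfies $\psi'=hs/|\beta|^2>0$.

If $Ax=\beta$ then $p^Tx=h$, so $f(x)\ge1$, with equality only for $x=z$. Thus $x(\lambda\beta)=\lambda z$ for $\lambda>0$, and $x(\cdot)$ is of class $C^1$ away from the origin. The matrix $X=Dx(\beta)=Dx(\omega(\psi))$ satisfies

$$X\beta=z,\qquad X\omega'=Br/s .$$

Any unit vector can be written $\lambda_1\beta+\lambda_2\omega'$ with $|\lambda_1|\le1/h$ and $|\lambda_2|\le|\beta|/h$. Also $(\ell^TBr)^2\le s\,\ell^TB\ell$ by the Cauchy–Schwarz inequality. Hence for every $\ell\in R^n$,

$$|X^T\ell|^2\le\frac{2(\ell^Tz)^2}{h^2}+\frac{2\,\ell^TB\ell}{h\,\psi'}. \tag{14}$$

*Step 2: the longest direction of $K$.* Let $R_0\xi$, with $|\xi|=1$, be a point of $K$ of largest Euclidean norm $R_0$. Let $\Pi$ be the orthogonal projection onto $\xi^\perp$, and put $p_0=\xi^Tp$, $r_0=\xi^Tr$ and $w=Eh(\Pi p)>0$. Then

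$$h(p)\ge R_0|p_0|,\qquad h(\Pi p)\le2h(p),\qquad|\Pi y|\le w\sqrt{\pi/2}\quad(y\in K). \tag{15}$$

The second inequality follows from the first and $h(\xi)=R_0$. The third follows by taking expectations in $|y^T\Pi p|\le h(\Pi p)$.

*Step 3: angles with $|p_0|\ge1/t$.* Here $h\ge R_0/t\ge|z|/t$. Summing (14) over an orthonormal basis gives

$$\|X\|_F^2\le2t^2+\frac{4F_1}{\psi'},\qquad F_1=\frac{\operatorname{tr}B}{h+R_0/t}. \tag{16}$$

The field $\nabla h/(h+R_0/t)$ is bounded, and its derivative is $O(1/|p|)$. As $n\ge2$, Gaussian integration by parts applies to it and yields

$$EF_1=E\frac h{h+R_0/t}+E\frac{|z|^2}{(h+R_0/t)^2}\le1+E\frac1{(|p_0|+1/t)^2}\le2t. \tag{17}$$

*Step 4: angles with $|p_0|<1/t$.* Put $\rho=|A\xi|=(p_0^2+r_0^2)^{1/2}$ and $e=A\xi/\rho$, and let $e^\perp$ be $e$ rotated by a right angle. The vectors

$$\gamma_1=\Pi A^Te^\perp,\qquad\gamma_2=\Pi A^Te$$

are independent standard Gaussian vectors of $\xi^\perp$, and they are independent of $\rho$. Consider the event

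$$\mathcal G=\Big\{\rho\ge\frac2t,\quad h(\gamma_2)\le\frac{\rho t}4h(\gamma_1),\quad w\le t\,h(\gamma_1)\Big\},$$

which does not depend on $\theta$. We have $P(\rho<2/t)\le2/t^2$ and $E\rho^{-1}=\sqrt{\pi/2}$. So (12) gives $P(\mathcal G)\ge1-C/t$.

Assume that $\mathcal G$ holds and $|p_0|<1/t$. Then $|r_0|\ge1/t$. Moreover $\Pi p=\alpha_1\gamma_1+\alpha_2\gamma_2$, where $\alpha_1^2+\alpha_2^2=1$ and $|\alpha_2|=|p_0|/\rho\le1/(\rho t)\le1/2$. By (15), $2h\ge\frac34h(\gamma_1)-\frac14h(\gamma_1)$. It follows that

$$h\ge\frac{h(\gamma_1)}4\ge\frac w{4t},\qquad\frac{|\Pi z|}h\le Ct,\qquad\frac{|\gamma_2^Tz|}{\rho h}\le t. \tag{18}$$

The component of $X$ along $\xi$ is determined by the constraint. Indeed $AX=I$ and $A^Te=\rho\xi+\gamma_2$, so $\rho X^T\xi=e-X^T\gamma_2$. Therefore

$$\|X\|_F^2\le\|\Pi X\|_F^2+\frac{2+2|X^T\gamma_2|^2}{\rho^2}.$$

Apply (14) to an orthonormal basis of $\xi^\perp$ and to $\ell=\gamma_2$. Since $\gamma_2=(p_0\Pi p+r_0\Pi r)/\rho$ and $Bp=0$, we have

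$$\gamma_2^TB\gamma_2\le p^T\Pi B\Pi p+r^T\Pi B\Pi r=p_0^2\,\xi^TB\xi+r^T\Pi B\Pi r .$$

Together with (18) this gives

$$\|X\|_F^2\le Ct^2+\frac{CtF_2}{\psi'}, \tag{19}$$

where

$$wF_2=\operatorname{tr}(\Pi B)+\mathbf 1_{\{|p_0|<1/t\le|r_0|\}}\frac{r^T\Pi B\Pi r}{r_0^2}+\frac{p_0^2\,\xi^TB\xi}{p_0^2+r_0^2}.$$

We claim that each of these three terms has expectation at most $w$. Integration by parts in $\xi^\perp$, for fixed $p_0\ne0$, gives

$$E[\operatorname{tr}(\Pi B)\mid p_0]=E[z^T\Pi p\mid p_0]\le w .$$

This settles the first term. For the second we integrate over $\Pi r$ and then over $\Pi p$. Its expectation is at most

$$w\,P(|p_0|<1/t)\,E\big[r_0^{-2}\mathbf 1_{\{|r_0|\ge1/t\}}\big]\le w\cdot\frac2{t\sqrt{2\pi}}\cdot\frac{2t}{\sqrt{2\pi}}\le w .$$

For the third term, integration over $r_0$ gives the bound $\sqrt{\pi/2}\,E[|p_0|\,\xi^TB\xi]$. Fix $\Pi p\ne0$ and put $\phi(\tau)=h(\tau\xi+\Pi p)$. Then $|\phi'|\le R_0$ and $\phi(\tau)\ge R_0|\tau|$. So for $T>0$,

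$$\int_0^T\tau\phi''(\tau)\,d\tau=T\phi'(T)-\phi(T)+\phi(0)\le h(\Pi p).$$

The same estimate holds for $|\tau|\phi''$ on the negative half-line. Hence $E[|p_0|\,\xi^TB\xi]\le2w/\sqrt{2\pi}$, and the claim follows. Thus $EF_2\le3$.

*Step 5: conclusion.* Multiply (16) and (19) by $\psi'$ and integrate over $\theta$. On $\mathcal G$ we get

$$\mathcal E\le Ct^2+4\int_0^{2\pi}F_1\,d\theta+Ct\int_0^{2\pi}F_2\,d\theta .$$

By (17), the bound $EF_2\le3$ and Markov's inequality, the two integrals are at most $t^2$ and $t$ respectively, outside an event of probability $C/t$. ∎

**Lemma 5.4.** *Fix $b\ne0$ and a subspace $V\subset R^m$ of dimension one or two containing $b$. Put*

$$L(b,V)=\sup\Big\{\frac{\operatorname{dist}[x(b),M(b')]}{|b'-b|}:b'\in V,\ b'\ne b\Big\}.$$

*Then $P(L(b,V)>t)\le C/t$ for all $t>0$.*

**Proof of Lemma 5.4.** By (4) we may take $b=e_1$. Let $\dim V=1$, and let $\xi$ be the direction of a longest vector of $K_1$. By (4) and (11), $L(b,V)=|x(b)|\le1/|a_1^T\xi|$. This proves the claim, since $\xi$ can be chosen independently of $a_1$.

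Let $\dim V=2$. We may take $V$ to be the span of $e_1,e_2$. Condition on $a_3,\dots,a_m$ and restrict $f$, $a_1$, $a_2$ to the orthogonal complement of these rows. This reduces the proof to $m=2$ and $V=R^2$.

Suppose first that $f$ is regular, and let $\mu$ be the measure on the circle with density $\|Dx(\omega(\psi))\|_F$. Take $b=\omega(\psi)$ and $b'=\lambda\omega(\psi+\alpha)$, with $\lambda\ge0$ and $|\alpha|\le\pi$. Since $x(b)=Dx(b)b$, we have

$$|x(b')-x(b)|\le\lambda|x(\omega(\psi+\alpha))-x(b)|+|\lambda-1|\,|x(b)|\le(\lambda|\alpha|+|\lambda-1|)\,\mu^*(\psi).$$

Here $|\lambda-1|\le|b'-b|$ and $\lambda|\alpha|\le\frac\pi2|b'-\lambda b|\le\pi|b'-b|$. The maximal inequality therefore gives

$$\int_0^{2\pi}L(\omega(\psi),R^2)^2\,d\psi\le C\mathcal E .$$

The law of $L(\omega(\psi),R^2)$ does not depend on $\psi$. Averaging over $\psi$ and using Lemma 5.3, we obtain

$$P(L(b,R^2)>t)\le E\min\Big\{1,\frac{C\mathcal E}{t^2}\Big\}=\int_0^1P(C\mathcal E>\tau t^2)\,d\tau\le\frac Ct .$$

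Now let $f$ be any norm. It is a locally uniform limit of regular norms $f_j$. One may take dual norms of the form $(\sum_i(z_i^Tp)^{2k})^{1/2k}+\varepsilon|p|$, where the $z_i$ form a fine finite net of $K$. For every $b'$ the corresponding minimizers $x_j(b')$ are bounded, and their cluster points lie in $M(b')$. In particular $x_j(b)\to x(b)$ a.s. Hence $L(b,R^2)\le\liminf_jL_j(b,R^2)$ a.s., and Fatou's lemma completes the proof. ∎

**Proof of Theorem 4.1.** We may assume $b\ne0$. Both solution sets are a.s. singletons. Apply Lemma 5.4 to the span of $b$ and $b'$. ∎

To reach all perturbations at once we need two more lemmas.

**Lemma 5.5.** *Let $Z\subset R^k$ have standard Gaussian measure at least $3/4$. Then every $d\in R^k$ equals $2|d|$ times a convex combination of points of $Z$.*

**Proof of Lemma 5.5.** Otherwise a point of norm $1/2$ lies outside the convex hull of $Z$. By separation, $Z\subset\{\zeta:e^T\zeta\le1/2\}$ for some unit vector $e$. This half-space has measure less than $0.7$. ∎

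The next proof uses the duality between smoothness and growth of convex functions, see [3].

**Lemma 5.6.** *Fix $b\ne0$ and $t\ge1$. With probability at least $1-C/t$, for all $\varepsilon\ge0$ and all $x$ with $Ax=b$ and $f(x)\le(1+\varepsilon)v(b)$,*

$$|x-x(b)|\le4t\,|b|\,(\sqrt\varepsilon+2\varepsilon). \tag{20}$$

**Proof of Lemma 5.6.** By (4) take $b=e_1$. Put $\eta=h_1(a_1)$ and $z=\nabla h_1(a_1)=\eta x(b)$. Condition on $a_2,\dots,a_m$, and apply Lemma 5.2 with $N=h_1$ and $\gamma=a_1$. By Markov's inequality, with probability at least $1-C/t$ the set of $\zeta$ satisfying (13) has Gaussian measure at least $3/4$. In that case Lemma 5.5 and convexity give

$$h_1(a_1+d)\le\eta+z^Td+4t^2\eta|d|^2\quad\text{for all } d\in R^n .$$

For $y\in K_1$ the left-hand side is at least $(a_1+d)^Ty$. Choosing $d=(y-z)/(8t^2\eta)$ we get

$$|y-z|^2\le16t^2\eta\,(\eta-a_1^Ty).$$

The choice $y=0$ gives $|x(b)|\le4t$. If $x$ is as in the statement, then $y=\eta x/(1+\varepsilon)$ belongs to $K_1$ by (11). This choice gives

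$$|x-(1+\varepsilon)x(b)|\le4t\sqrt{\varepsilon(1+\varepsilon)}.$$

The two bounds together imply (20). ∎

**Proof of Theorem 4.2.** By (4), the event in the statement is unchanged when $b$ is multiplied by a positive number, and its probability does not depend on $b$. We may therefore let $b$ be standard Gaussian in $R^m$ and independent of $A$. The event is then independent of $|b|$, and $P(|b|\le2\sqrt m)\ge3/4$. So it suffices to bound the probability that (6) fails and $|b|\le2\sqrt m$.

Fix $\tau\ge1$. Given $(A,b)$, let $Z$ be the set of $\zeta\in R^m$ such that

$$|\zeta|\le4\sqrt m,\qquad L(b,\operatorname{span}\{b,\zeta\})\le\tau, \tag{21}$$

and, for all real $s$,

$$v(b+s\zeta)\le v(b)+s\nabla v(b)^T\zeta+v(b)\min\{\tau^2s^2,2\tau|s|\}. \tag{22}$$

Let $\zeta$ be standard Gaussian and independent of $(A,b)$. The first condition in (21) fails with probability at most $1/16$. The second fails with probability at most $C/\tau$, by Lemma 5.4 applied for fixed $(b,\zeta)$. Condition (22) fails with probability at most $C/\tau$, by Lemma 5.2 applied for fixed $A$.

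By Markov's inequality and Lemma 5.6, outside a set of pairs $(A,b)$ of probability $C/\tau$, the set $Z$ has Gaussian measure at least $3/4$ and (20) holds with $\tau$ in place of $t$. Fix such a pair with $|b|\le2\sqrt m$.

Let $x\in R^n$ be arbitrary, let $\delta$ be as in (6), and put

$$d=Ax-b,\qquad s=2|d|,\qquad\varepsilon=\min\{\tau^2s^2,2\tau s\}.$$

By Lemma 5.5, $d=s\sum_j\lambda_j\zeta_j$ for a convex combination of points $\zeta_j\in Z$. By (21) there are $x_j\in M(b-s\zeta_j)$ with $|x_j-x(b)|\le4\tau\sqrt m\,s$. Then $\bar x=\sum_j\lambda_jx_j$ satisfies

$$A\bar x=b-d,\qquad|\bar x-x(b)|\le4\tau\sqrt m\,s .$$

By convexity and (22),

$$f(\bar x)\le\sum_j\lambda_jv(b-s\zeta_j)\le(1+\varepsilon)v(b)-\nabla v(b)^Td,$$

$$f(x)=v(b+d)+\delta v(b)\le(1+\varepsilon+\delta)v(b)+\nabla v(b)^Td .$$

Hence the midpoint $\hat x=(x+\bar x)/2$ satisfies $A\hat x=b$ and $f(\hat x)\le(1+\varepsilon+\delta/2)v(b)$. Since $\sqrt\varepsilon+2\varepsilon\le5\tau s$, inequality (20) gives

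$$|\hat x-x(b)|\le4\tau|b|\,\big(5\tau s+\sqrt\delta+\delta\big).$$

It follows that

$$|x-x(b)|\le2|\hat x-x(b)|+|\bar x-x(b)|\le168\,\tau^2\sqrt m\,|d|+8\tau|b|\,\big(\sqrt\delta+\delta\big).$$

This proves (6) with $t=168\tau^2$. Values $t<168$ are covered by enlarging $C$.

For $x\in M(b')$ we have $\delta=0$, which gives the first estimate in (7). The second follows by integrating the first against $dt/t$ over $[1,\infty)$. ∎

**Proof of Theorem 4.3.** By Theorem 4.2 and Fubini's theorem, for almost every $A$ the set $M(b)$ is a singleton and $\operatorname{Cond}Q(b)<\infty$ at almost every $b$. Fix such an $A$ and put

$$\phi_j^+(b)=\max_{x\in M(b)}x_j,\qquad\phi_j^-(b)=\min_{x\in M(b)}x_j,\qquad j=1,\dots,n .$$

Stepanov's theorem [8, 3.1.9] states that a function is differentiable at almost every point where its difference quotients have a finite upper limit in absolute value. So the functions $\phi_j^\pm$ are differentiable almost everywhere. The difference $\phi_j^+-\phi_j^-$ is nonnegative and vanishes almost everywhere, hence the two gradients agree almost everywhere. They are the rows of the required matrix $X$. By Fubini's theorem and (4), $X$ exists a.s. for each fixed $b\ne0$.

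If $f$ is semialgebraic, so are the $\phi_j^\pm$. They are then of class $C^1$, and pairwise equal, on an open set of full measure. On this set the Lipschitz modulus of $M$ is $\|X\|$. Again (4) transfers this to each fixed $b\ne0$.

Theorem 4.1 and Fatou's lemma give $P(|Xe|>t)\le C/t$ for each fixed unit vector $e$. We conclude by the device of [11]. Let $\zeta$ be standard Gaussian in $R^m$ and independent of $A$. If $e^*$ is a leading right singular vector of $X$, then $|X\zeta|\ge\|X\|\,|\zeta^Te^*|$. Given $A$, the event

$$\{|\zeta^Te^*|\ge1/2,\ |\zeta|\le2\sqrt m\}$$

has probability at least $1/3$. Therefore

$$\tfrac13P\big(\|X\|>t\sqrt m\big)\le P\big(|X\zeta|>t|\zeta|/4\big)\le\frac Ct .\qquad ∎$$

**Proof of Theorem 4.5.** We take the solution as a variable of integration, as is done for linear programs in [12]. Let $G_j^T$ be the rows of $G$ and put $r_j=\nabla g_j(x)+G_j$. Consider the Kojima function (see [17])

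$$\Phi(x,y)=\Big(\nabla f(x)+\sum_jy_j^+r_j,\ \ g(x)+Gx-y^-\Big),$$

where $y^+=\max\{0,y\}$ and $y^-=\min\{0,y\}$ componentwise. The solutions of $\Phi(x,y)=(c,b)$ correspond homeomorphically to the Kuhn–Tucker pairs $(x,u)=(x,y^+)$.

Fix $G$. The mapping $\Phi$ is locally Lipschitz, and it is of class $C^1$ where all $y_j\ne0$. The images of the hyperplanes $y_j=0$ and of the critical points are null sets. So a.s. $\Phi$ is a local diffeomorphism at every solution.

When the Kuhn–Tucker set is nonempty, it is convex and equals the product of the sets of minimizers and multipliers. A convex set with an isolated point is a singleton. This gives uniqueness at $(c,b)$ and nearby, together with $C^1$ dependence. Nonsingularity also shows that at most $\min\{n,q\}$ multipliers are positive. If $y_i<0$ then $\partial x/\partial b_i=0$.

Let $\varphi$ be the joint density of $(c,b,G)$. By the area formula [8, 3.2.5], on $\mathcal S$ the triple $(x,y,G)$ has density

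$$|\det D\Phi(x,y)|\,\varphi(\Phi(x,y),G). \tag{23}$$

Fix $i$, the rows $G_j$ with $j\ne i$, and a point $(x,y)$ with $y_i>0$, no zero component of $y$, and at most $n$ positive ones. As a function of $r=r_i$, the second factor in (23) is proportional to a Gaussian density with covariance

$$\Sigma=\sigma^2\big((1+y_i^2)I+xx^T\big)^{-1}\succeq\frac{\sigma^2}{1+y_i^2+|x|^2}\,I. \tag{24}$$

To compute the first factor, let $W$ be the matrix with rows $r_j^T$, where $j\ne i$ and $y_j>0$, and let $k$ be their number. Put

$$H=\nabla^2f(x)+\sum_jy_j^+\nabla^2g_j(x),\qquad J=\begin{pmatrix}H&W^T\\W&0\end{pmatrix}.$$

Let $B$ be $(-1)^k$ times the upper left $n\times n$ block of the adjugate of $J$. It does not depend on $r$. We have

$$B\succeq0,\qquad|\det D\Phi|=r^TBr,\qquad\frac{\partial x}{\partial b_i}=\frac{Br}{r^TBr}\quad\text{if } r^TBr>0. \tag{25}$$

Indeed, suppose that $H\succ0$ and that $W$ has full rank. Then $B=|\det J|\,Z(Z^THZ)^{-1}Z^T$, where the columns of $Z$ are a basis of $\ker W$, and (25) follows by block elimination. The general case follows by continuity in $(H,W)$.

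Let $E_r$ denote expectation under the Gaussian law of $r$ just described. By (25) and (24),

$$|\det D\Phi|\,\Big|\frac{\partial x}{\partial b_i}\Big|^2=\frac{|Br|^2}{r^TBr}\le\operatorname{tr}B,\qquad E_r|\det D\Phi|\ge\operatorname{tr}(B\Sigma)\ge\frac{\sigma^2\operatorname{tr}B}{1+y_i^2+|x|^2}.$$

Integrating against (23), first over $r$ and then over the other variables, we obtain

$$E\left[\mathbf 1_{\mathcal S}\frac{|\partial x/\partial b_i|^2}{1+|x|^2+u_i^2}\right]\le\frac{P(\mathcal S,\ u_i>0)}{\sigma^2}.$$

Since $(\operatorname{cond}Q(b))^2\le\sum_i|\partial x/\partial b_i|^2$, summation over $i$ gives (10). ∎
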